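\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sect}[1]{\vspace{.2in}\noindent{\textbf{#1}}\par\nopagebreak\smallskip}
\newcommand{\subsect}[1]{\vspace{.15in}\noindent{\textsf{#1}}\par\nopagebreak\smallskip}
\begin{document}

\begin{center}
{\Large Lower Bounds for Computing the Adaptive LASSO Estimate\\[4pt]
of Multiple Change Points in Linear Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract} Shi, Wu and Jin (2011) detect change points in a linear
model by cutting the data into $p+1$ segments and applying the adaptive LASSO to the
differences of the coefficients. They compute the solution path by LARS, tune it by
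BIC, and state that the computing time is linear in the sample size. We show that this
cannot be made into a worst-case guarantee, even with a fixed number of predictors and
well conditioned segments. First, under a sign condition on the segment Gram matrices,
the path has $2^{\Omega(p)}$ pieces for an open set of responses. The condition holds
with probability tending to one for their simulation design, and for an intercept with
one symmetric continuous predictor. Second, for one fixed periodic design with five
predictors, it is NP-hard to decide whether the estimate that minimizes BIC along the
path contains any change point. This is so even when all responses lie in
$\{-1,0,1\}$ and BIC favors the answer by a margin of $p^{1-\epsilon}$. For rational
responses the optimal computing time is $2^{\Theta(p)}$ up to polynomial factors,
unless the exponential time hypothesis fails. These are worst-case results: with
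Gaussian errors and nonrandom weights, the expected number of pieces is polynomial
under the usual regularity conditions.

\sect{1. Introduction}

\noindent Variable selection offers an attractive way to find many change points at
once, because it replaces a search over subsets by a convex problem. The convex
problem has a tuning parameter, however, and the cost of choosing it is part of the
cost of the method. This paper determines how large that cost can be.

Consider the linear model
\begin{equation}
y_i=x_i^T\beta_i+\varepsilon_i,\qquad i=1,\ldots,n,\label{model}
\end{equation}
where the dimension $q$ of $x_i$ is fixed and $\beta_i$ is piecewise constant in $i$.
Shi, Wu and Jin (2011), cited below as SWJ, divide the data into $p+1$ consecutive
segments. All have length $m$, except that the first may be longer by a bounded factor.
Let $X_{(r)}$ and $y^{(r)}$ hold the predictors and responses of segment $r$, and let
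$d_r\in\mathbb{R}^q$ be the change in the coefficients at boundary $r$, which lies
between segments $r$ and $r+1$. The estimate in their Subsection 2.2.1 minimizes
\begin{equation}
\frac12\sum_{r=1}^{p+1}\Big\|y^{(r)}-X_{(r)}\Big(\beta+\sum_{k<r}d_k\Big)\Big\|^2
+\lambda\sum_{r=1}^p w_r\|d_r\|_1.\label{lasso}
\end{equation}
We write $d(\lambda)\in\mathbb{R}^{qp}$ for the estimated changes and $\RSS(\lambda)$
for the residual sum of squares.

In their algorithm ALMCPDA, the weights $w_r$ come from a preliminary least squares
algorithm, LSMCPDA. They are all equal when that algorithm finds no change. The
piecewise linear path $d(\lambda)$ is then computed by LARS (Efron, Hastie, Johnstone
and Tibshirani (2004)), and $\lambda$ is selected by BIC. We take BIC in the usual form
\begin{equation}
\BIC(\lambda)=n\log\{\RSS(\lambda)/n\}+\df(\lambda)\log n,\qquad\lambda\geqslant0,
\label{bic}
\end{equation}
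where $\df(\lambda)$ is the number of nonzero entries of $d(\lambda)$. The theory of
SWJ uses their Assumption C1, that the average of $x_ix_i^T$ over an interval tends to
a matrix $W>0$ as the interval grows. Their oracle theorem also needs $m=o(\sqrt n)$,
so that $p/\sqrt n\to\infty$. Their Remark 7 gives the computing time as $O(n)+O(m)$,
in contrast with $O(2^n)$ for model selection.

For the mean shift model with equal segments, (\ref{lasso}) is the one-dimensional
fused LASSO. Its path has $O(p)$ pieces for equal weights (Friedman, Hastie, H\"ofling
and Tibshirani (2007)), and $\Theta(p^2)$ pieces in the worst case for arbitrary
weights (Bento, Furmaniak and Ray (2018)). The latter is the largest published lower
bound that we know for a criterion of the form (\ref{lasso}). Exponentially long paths
were constructed by G\"artner, Jaggi and Maria (2012) for support vector machines and
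by Mairal and Yu (2012) for the LASSO. Sharma (2026) proved that tuning the LASSO on a
validation set is weakly NP-hard, and noted that the reduction gives neither an
additive gap nor hardness for AIC. These constructions choose the design to suit the
proof. In (\ref{lasso}) the design is a staircase built from $q$ predictors, and its
condition number is polynomial in $p$ under Assumption C1.

We prove two lower bounds in which the predictors are given in advance and only the
responses are chosen. Theorem 1 shows that the path can be exponentially long for
every design that meets a sign condition. Two predictors are enough. Theorem 2 applies
to all algorithms. For one design with $q=5$, it shows that minimizing (\ref{bic}) is
NP-hard, even approximately and even for responses in $\{-1,0,1\}$. The difficulty
therefore does not come from data recorded to many digits. It comes from the
relaxation: BIC can be minimized over all subsets of the $p$ boundaries, with least
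squares refitting and $q$ degrees of freedom per selected boundary, in $O(n+p^3)$
operations by dynamic programming (Bai and Perron (2003)).

Our proofs use the dual form of Tibshirani and Taylor (2011). The idea of solving
{\sc Partition} by comparing two slightly different binary counters is due to Disser
and Skutella (2019). Reading many bits from one real parameter, and producing small
constants by chains of auxiliary variables, also appear in Sugishita and Carvalho
(2025). The work here lies in building these devices from the responses of a fixed
regression, and in controlling BIC along the whole path.

Section 2 treats the length of the path, and Section 3 treats tuning by BIC. Section 4
gives an upper bound for Gaussian errors, and Section 5 concludes. All proofs are in
the Appendix.

We write $\one$ for a vector of ones, $\|\cdot\|$ for the Euclidean or spectral norm,
and $\|\cdot\|_\infty$ for the maximum norm or the matrix norm that it induces. The
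coordinates of $\mathbb{R}^{qp}$ are pairs $(r,j)$ of a boundary and a predictor. A
coordinate is \emph{active} if $d_{rj}\neq0$. Every $X_{(r)}$ is assumed to have rank
$q$, and $m>q$.

\sect{2. Segmentation and the Length of the Solution Path}

\noindent Put $G_r=X_{(r)}^TX_{(r)}$ and $V_r=G_r^{-1}$. Let
$z_r=V_rX_{(r)}^Ty^{(r)}$ be the least squares estimate on segment $r$, let
$c_r=z_{r+1}-z_r$, and let $\RSS_0=\RSS(0)$. Define a positive definite matrix $M$ by
\[
(Mu)_r=V_r(u_r-u_{r-1})+V_{r+1}(u_r-u_{r+1}),\quad r=1,\ldots,p,\qquad u_0=u_{p+1}=0.
\]

\emph{Lemma 1.} The estimate $d(\lambda)$ is the unique $d$ for which some $u$ satisfies
\begin{equation}
d=c-Mu,\qquad |u_{rj}|\leqslant\lambda w_r,\qquad
u_{rj}=\lambda w_r\,\sgn(d_{rj})\ \mbox{ if } d_{rj}\neq0.\label{kkt}
\end{equation}
This $u$ is the unique minimizer of $\frac12u^TMu-c^Tu$ subject to
$|u_{rj}|\leqslant\lambda w_r$. Moreover,
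\begin{equation}
R(\lambda):=\RSS(\lambda)-\RSS_0=\sum_{r=1}^{p+1}(u_r-u_{r-1})^TV_r(u_r-u_{r-1})
=(c-d)^TM^{-1}(c-d).\label{R}
\end{equation}

For predictors $i,j$ and a nonempty set $F\subset\{1,\ldots,q\}$, define
\[
\tau_r^{ij}(F)=(V_r)_{iF}\,\big[(V_r+V_{r+1})_{FF}\big]^{-1}(V_{r+1})_{Fj}.
\]
This number measures how $u_{r-1,i}$ acts on $u_{r+1,j}$ when $F$ is the set of
inactive coordinates at boundary $r$. Fix two predictors. We call boundary $r$
\emph{reversing} if, for each of their two orderings $(i,j)$, there are $F$ and
$l\notin F$ such that
\begin{equation}
\tau_r^{ij}(F)\;\tau_r^{ij}(F\cup\{l\})<0.\label{rev}
\end{equation}
This property depends only on the predictors in two adjacent segments.

\emph{Theorem 1.} Suppose that $N\geqslant1$ of the boundaries $2,\ldots,p-2$, no two
of them adjacent, are reversing for the same two predictors. Then there is a nonempty
open set of responses on which LSMCPDA finds no change, so that the weights are equal,
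and the path $d(\lambda)$ has at least $2^N$ linear pieces.

\emph{Corollary 1.} Let $m\to\infty$ and $p\to\infty$.
\begin{itemize}
\item[(a)] Suppose that Assumption C1 holds and that
$(W^{-1})_{ij}(W^{-1})_{jl}(W^{-1})_{li}<0$ for some $i,j,l$. Then Theorem 1 applies
with $N=\lfloor p/2\rfloor-1$ for all large $m$ and $p$.
\item[(b)] Suppose that $x_i=(1,\xi_i)^T$, where the $\xi_i$ are i.i.d.\ with a density
symmetric about zero. Then Theorem 1 applies with $N\geqslant p/5$, with probability
tending to one.
\item[(c)] The conclusion of (b) also holds for the simulation design of SWJ, in which
$x_i=(1,\xi_i,\xi_i')^T$ and all $\xi_i,\xi_i'$ are independent $N(1,2)$ variables.
\end{itemize}

Case (a) includes three centered predictors with a common positive correlation, however
small. No path has more than $3^{qp}$ pieces (Mairal and Yu (2012)). In all three
cases, therefore, the worst-case number of LARS steps is $2^{\Theta(p)}$.

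\emph{Remark 1.} The responses in Theorem 1 can be chosen so that
$\|d(\lambda)\|_1<2\lambda/n$ from the start of the path until all $2^N$ pieces have
been reached. In that region the SCAD criterion of SWJ, with parameter $2\lambda/n$,
equals twice (\ref{lasso}) with unit weights. Hence the branch of SCAD stationary points
that starts from the fit with no change also has at least $2^N$ pieces.

\sect{3. Selection of the Tuning Parameter by BIC}

\noindent A long path does not exclude an algorithm that finds the minimizer of BIC
without following the path. To exclude this, let $q=5$ and let $x_1,x_2,\ldots$ run
periodically through the rows of $\Xi$, where
\begin{equation}
\Xi=\begin{pmatrix}1&-1&1&1&1\\ 1&1&-1&-1&-1\\ -1&1&1&-1&-1\\ 1&1&-1&1&-1\\
0&0&0&0&2\end{pmatrix},\qquad
V:=4(\Xi^T\Xi)^{-1}=\begin{pmatrix}2&0&1&-1&0\\ 0&3&1&1&1\\ 1&1&2&0&0\\
-1&1&0&2&0\\ 0&1&0&0&1\end{pmatrix}.\label{design}
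\end{equation}
Fix a rational $\nu\in(0,1)$, and take $m=5\lceil p^\nu\rceil$ and $n=(p+1)m$. Then
Assumption C1 holds, $m\to\infty$, and $m=o(\sqrt n)$. Every segment has $V_r=5V/(4m)$.

In the problem {\sc Partition} we are given positive integers $a_1,\ldots,a_N$ with sum
$Z$. The instance is \emph{solvable} if $\sum_kS_ka_k=0$ for some $S\in\{-1,1\}^N$.
Deciding solvability is NP-complete (Karp (1972)). The exponential time hypothesis
(ETH) says that 3-SAT cannot be solved in time subexponential in the number of
variables. Under ETH, {\sc Partition} cannot be decided in time $2^{o(N)}$ times a
polynomial in the input length (Jansen, Land and Land (2016)).

The next lemma encodes {\sc Partition} in the function $\df(\lambda)$. It concerns the
system (\ref{kkt})--(\ref{R}) with $V_r=V$ and $w_r=1$. The factor $5/(4m)$ only
rescales $\lambda$ and $R$.

\emph{Lemma 2.} For each instance of {\sc Partition} there is an integer $L=O(N)$ with
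the following property. Let $T\geqslant1$, $p\geqslant200TL$ and
$1/\lambda_0\geqslant60(L+1)^2$ be integers. One can compute $u^0\in\mathbb{Q}^{5p}$
with $\|u^0\|_\infty=20$, an integer $D\in[5p/2,\,5p-T]$ and an interval
$I\subset(0,2\lambda_0]$, in time polynomial in $p$, $\log Z$ and $\log(1/\lambda_0)$,
such that the following hold for $c=Mu^0$.
\begin{itemize}
\item[(a)] If $\lambda\geqslant20$, then $d(\lambda)=0$. If $\lambda<20$, then
$\df(\lambda)\geqslant5(p-100TL)$. For $0<\lambda\leqslant20$, the ratio
$R(\lambda)/(p\lambda^2)$ lies between two positive absolute constants.
\item[(b)] If $\lambda\leqslant1/200$ and $\lambda\notin I$, then
$\df(\lambda)\geqslant D+T$.
\item[(c)] If $\lambda\in I$, then $d_r(\lambda)\neq0$ for every $r$. The minimum of
$\df$ on $I$ is $D$ if the instance is solvable, and at least $D+T$ otherwise.
\end{itemize}
In a second version of the lemma, $L=O(N(N+\log Z)^2)$, and in addition $Qu^0$ has
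integer entries for a positive integer $Q=O(L^4/\lambda_0)$.

\emph{Theorem 2.} Fix $\nu$, $\epsilon\in(0,1)$ and the significance level of LSMCPDA,
and use the design above. Consider the responses for which LSMCPDA finds no change, so
that the weights are equal, and for which one of the following holds:
\begin{itemize}
\item[(A)] every minimizer of (\ref{bic}) has $d_r\neq0$ for all $r=1,\ldots,p$;
\item[(B)] every minimizer of (\ref{bic}) has $d=0$.
\end{itemize}

\noindent(i) It is NP-hard to distinguish (A) from (B). This remains true if
$y\in\{-1,0,1\}^n$ and the infimum of BIC over the fits with $d(\lambda)\neq0$ differs
from the BIC of the fit with $d=0$ by at least $p^{1-\epsilon}$.

\noindent(ii) Under ETH, no algorithm distinguishes (A) from (B) for rational responses
in time $2^{o(p)}$ times a polynomial in the input length.

\emph{Remark 2.} The exponent in (ii) has the optimal order. BIC is minimized at
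$\lambda=0$ or at a knot of the path (cf.\ Zou, Hastie and Tibshirani (2007)), and all
knots can be found by examining the $3^{qp}$ sign vectors.

\emph{Remark 3.} By (i), unless P${}={}$NP, no grid of values of $\lambda$ that is
computable in polynomial time comes within $p^{1-\epsilon}/2$ of the smallest BIC for
all responses in $\{-1,0,1\}^n$. The theorem concerns the tuned estimate in Step 2 of
ALMCPDA. It makes no claim about the output of the later testing and refining steps.

\sect{4. Gaussian Errors}

\noindent The responses used above are not typical of model (\ref{model}). Li and
Singer (2018) showed that Gaussian noise in the design makes the LASSO path
polynomially long. A standard Kac--Rice count gives a similar conclusion when the noise
is in the response. We record it to mark the scope of the lower bounds.

\emph{Proposition 1.} Let the predictors be nonrandom, let the errors be i.i.d.\
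$N(0,\sigma^2)$, and let the weights be nonrandom numbers in $[1,\bar w]$. Put
$K=\|M\|\,\tr(M^{-1})$. The expected number of knots of $d(\lambda)$ is at most
\[
\sqrt K\,\{1+\log(\bar wK)\}\,\big(qp+\|\mathbb{E}y\|^2/\sigma^2\big)^{1/2}.
\]
This is $O(p\sqrt n\log n)$ if Assumption C1 holds, $m\to\infty$, the $\beta_i$ are
bounded, $\sigma$ is fixed and $\bar w\leqslant n$.

\sect{5. Conclusion}

\noindent Segmentation reduces change point detection to a LASSO with a simple
staircase design. With one constant predictor its path is short, but with two
predictors it can already be exponentially long. With five predictors, finding the fit
that BIC prefers is NP-hard, although the search over subsets of boundaries is
polynomial. Unless P${}={}$NP, a polynomial time guarantee for the tuned estimate under
Assumption C1 must therefore use the distribution of the errors, or a different rule
for $\lambda$. We do not know whether Theorem 2 holds with two predictors, or whether
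the expected number of knots is $O(p)$ under Gaussian errors when the number of change
points is bounded.

\sect{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsect{A.1. Proof of Lemma 1}

\noindent Put $b_r=\beta+\sum_{k<r}d_k$ and $u_r=\sum_{k\leqslant r}G_k(b_k-z_k)$. The
residual sum of squares is $\RSS_0+\sum_r(b_r-z_r)^TG_r(b_r-z_r)$, and
$b_r=z_r+V_r(u_r-u_{r-1})$. For a given $d$, the optimal $\beta$ is characterized by
$u_{p+1}=0$. Differencing $b_r$ then gives $d=c-Mu$, and substitution gives (\ref{R}).
The gradient of the first term of (\ref{lasso}) in $d_r$ is $-u_r$. Hence (\ref{kkt}) is
the optimality condition of the strictly convex criterion (\ref{lasso}). It is also the
optimality condition of the stated problem in $u$, whose gradient is $-d$.
\hfill$\square$

\subsect{A.2. Proof of Theorem 1}

\noindent We first describe a reduced problem that is used again in A.4. Divide the
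coordinates into \emph{fixed} coordinates, \emph{free} coordinates and \emph{switches}.
Let $e_*$ be the unit vector of one free coordinate, and let $s$ be a vector of
\emph{sources}. For $t\in\mathbb{R}$ we seek $v$, with slack $\Delta=Mv-s-te_*$, such that
\begin{equation}
\begin{array}{ll}
v_k=0&\mbox{if $k$ is fixed},\\
\Delta_k=0&\mbox{if $k$ is free},\\
v_k\geqslant0,\ \Delta_k\geqslant0,\ v_k\Delta_k=0\quad&\mbox{if $k$ is a switch}.
\end{array}\label{red}
\end{equation}
These are the conditions for minimizing $\frac12v^TMv-(s+te_*)^Tv$ on a polyhedral cone,
so there is exactly one solution. A switch is \emph{on} if its slack is positive. In the
LASSO, the fixed coordinates and the switches that are on will be the active coordinates.

Let $i,j$ be the two predictors and let $\mathcal R$ be the set of the $N$ boundaries.
Changing the signs of predictors preserves (\ref{rev}) and the number of pieces. We may
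thus assume that row $i$ of $V_1$ is nonnegative, so that $\gamma:=(V_1\one)_i>0$.

At each boundary $r\leqslant p-1$ outside $\mathcal R$ we make one coordinate free, and
call it a hub. The hub at boundary 1 uses predictor $i$ and defines $e_*$. The predictor
of the hubs changes between $i$ and $j$ whenever an element of $\mathcal R$ is passed.
At $r\in\mathcal R$, take $F$ and $l$ from (\ref{rev}), for the ordering given by the
hubs at $r-1$ and $r+1$. Make the coordinates in $F$ free, and make $l$ a switch. All
other coordinates are fixed. The sources vanish except at the switches.

We claim that $s$ can be chosen so that each of the $2^N$ on--off patterns occurs for
some $t$, with $v_k+\Delta_k>0$ at every switch. Delete the fixed coordinates from $M$,
eliminate the coordinates in the sets $F$, and let $P$ be the resulting Schur
complement. The equation of a hub now involves only that hub, the two neighboring hubs,
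and the switches at adjacent boundaries.

We work from right to left, starting with the value 0 at the last hub. Suppose that
finitely many assignments have been made to a hub and all coordinates to its right.
Suppose also that each satisfies (\ref{red}) at the coordinates strictly to the right of
that hub. If the preceding hub is at the adjacent boundary, its coefficient in the
equation of the current hub is minus a diagonal entry of some $V_r$. This is nonzero, so
the equation determines the value of the preceding hub.

Otherwise a switch lies between the two hubs. Index the preceding hub, the switch and
the current hub by $1,2,3$. The quotient rule for Schur complements gives
\[
P_{31}=-\tau(F),\qquad P_{31}-P_{32}P_{21}/P_{22}=-\tau(F\cup\{l\}),
\]
where $\tau$ is the function in (\ref{rev}). The equation of the current hub makes $v_1$
an affine function of $v_2$. After substitution, $\Delta_2$ is affine in $v_2$ with slope
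\[
P_{22}-P_{21}P_{32}/P_{31}=P_{22}\,\tau(F\cup\{l\})/\tau(F)<0.
\]
Choose $s_2$ so negative that $\Delta_2>0$ at $v_2=0$ for all the given assignments.
Each assignment then has two extensions, one with $v_2=0<\Delta_2$ and one with
$v_2>0=\Delta_2$. At the end, the equation of the first hub determines $t$. This proves
the claim.

Let $h$ and $h'$ be the indicator vectors of the free and the fixed coordinates. For
constants $a,\eta>0$ and each of the $2^N$ solutions $(t,v)$, put
\[
c=M\one-Mh-\eta s+\eta ah',\qquad\lambda=1+\eta t/\gamma,\qquad u=\lambda\one-h-\eta v.
\]
Then $c-Mu=\eta\{Mv-s-(t/\gamma)M\one+ah'\}$. The vector $M\one$ vanishes except at
boundaries 1 and $p$, and it equals $\gamma$ at the first hub. Thus $c-Mu=\eta\Delta$ on
the free coordinates and the switches. Take $a$ so large that $c-Mu>0$ on the fixed
coordinates, for all $2^N$ solutions. Then take $\eta$ so small that $|u_k|<\lambda$ at
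the free coordinates and at the switches that are off.

Now (\ref{kkt}) holds with unit weights, and $|u_k|<\lambda$ whenever $d_k=0$. Each of
the $2^N$ supports therefore persists under small changes of $\lambda$ and $c$. Two open
intervals with different supports cannot belong to the same linear piece. Hence there
are at least $2^N$ pieces, for this $c$, all nearby vectors, and their positive multiples.

LSMCPDA declares a change only if some statistic
\begin{equation}
(c_{r}+c_{r+1})^TG_{r}(c_{r}+c_{r+1})/(2q\hat\sigma^2)\label{test}
\end{equation}
reaches a fixed positive threshold, where $\hat\sigma^2$ is the residual variance of the
first segment. Choose responses with $\hat\sigma^2=1$ whose vector $c$ is a sufficiently
small positive multiple of the one above. A neighborhood of these responses has all the
stated properties.

Finally, $\|d(\lambda)\|_1$ is nonincreasing in $\lambda$, and before rescaling it is
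$O(\eta)$ at the $2^N$ values $\lambda=1+O(\eta)$. Taking $\eta$ small gives Remark 1.
\hfill$\square$

\subsect{A.3. Proof of Corollary 1}

\noindent We use the $\lfloor p/2\rfloor-1$ even boundaries $r\leqslant p-2$, which
involve disjoint pairs of segments. For the full set of predictors,
\[
\tau_r^{ij}(\{1,\ldots,q\})=[(G_r+G_{r+1})^{-1}]_{ij}.
\]

(a) The indices $i,j,l$ are necessarily distinct. Uniformly in $r\geqslant2$,
\[
2m\,\tau_r^{ij}(\{l\})\to(W^{-1})_{il}(W^{-1})_{lj}/(W^{-1})_{ll},\qquad
2m\,\tau_r^{ij}(\{l,i\})\to(W^{-1})_{ij}.
\]
The two limits have opposite signs. The same holds with $i$ and $j$ interchanged.

(b) Let $g_r$ be the sum of the $\xi_i$ over segment $r$. For either ordering, the values
of $\tau_r$ at the two singletons have the signs of $-g_r$ and $-g_{r+1}$. Its value at
$\{1,2\}$ has the sign of $-(g_r+g_{r+1})$, which is nonzero almost surely. So boundary
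$r$ is reversing almost surely on the event $g_rg_{r+1}<0$. These events are independent
and have probability $1/2$. Chebyshev's inequality gives the result.

(c) Use predictors 2 and 3, in either order. Since $(W^{-1})_{12}=(W^{-1})_{13}<0$, we
have $\tau_r(\{1\})>0$ with probability tending to one. The sign of $\tau_r(\{1,2,3\})$
is opposite to that of the sample covariance of $\xi$ and $\xi'$ over the two segments.
It is thus negative with probability $1/2$. The value $\tau_r(\{1,2\})$ is a rational
function of the predictors, equal to $(V_r)_{23}/2$ when $G_r=G_{r+1}$. It is not
identically zero, and so it is nonzero almost surely. With probability at least
$1/2-o(1)$, the sign therefore changes at one of the two steps of
$\{1\}\subset\{1,2\}\subset\{1,2,3\}$, for both orderings. Conclude as in (b).
\hfill$\square$

\subsect{A.4. A chain that recognizes signed sums}

\noindent In A.4 and A.5 we have $V_r=V$. The entry of $M$ between predictors $j$ and $l$
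is then $2V_{jl}$ at the same boundary, and $-V_{jl}$ at adjacent boundaries.

Let $\ell\geqslant2$ be even, and put $L=1+(N+1)(\ell+3)$. A \emph{chain} is the
following instance of (\ref{red}) on $L$ boundaries. We write $M_L$ for its matrix. At
boundary 1, predictor 1 is free and defines $e_*$. The other boundaries form $N+1$
cells, each arranged as follows.
\begin{center}
\begin{tabular}{|l|l|}\hline
Position in the cell&Coordinates that are not fixed\\ \hline
$1$&predictors 3 and 4: a pair of switches, with values $e$ and $f$\\
$2$&predictor 2: free, with value $v'$\\
$3$&predictor 3: free, with value $v''$\\
$4,\ldots,\ell+3$&predictor 1: free (the \emph{wire}), and\\
&predictors $2,5,\ldots,2,5$ in turn: free (the \emph{branch})\\ \hline
\end{tabular}
\end{center}
In cell $N+1$ the wire is fixed instead of free. The coordinate at boundary 1 counts as
a wire coordinate. Sources are placed only on the branches. Since
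$V_{12}=V_{15}=V_{35}=V_{45}=0$, a branch interacts with the rest of the chain only
through the coordinate $v''$ of its cell.

\emph{The branches.} The values $o_1,\ldots,o_\ell$ on a branch satisfy
$\mu_jo_j-o_{j-1}-o_{j+1}=s_j$. Here $o_0=v''$, $o_{\ell+1}=0$, and $\mu_j$ is 6 for odd
$j$ and 2 for even $j$. Define integers by $\pi_{\ell+1}=0$, $\pi_\ell=1$ and
$\pi_{j-1}=\mu_j\pi_j-\pi_{j+1}$. By induction, $\pi_{j-1}/\pi_j$ lies in $[5,6]$ for odd
$j$ and in $[9/5,2]$ for even $j$. In particular $\pi_0\geqslant3^\ell$. Multiplying
equation $j$ by $\pi_j$ and summing gives
\[
o_1=\theta v''+\sum_j\pi_js_j/\pi_0,\qquad \theta:=\pi_1/\pi_0\leqslant1/5.
\]
The sources will be chosen so that $\sum_j\pi_js_j/\pi_0$ equals $-b_k$ in cell
$k\leqslant N$ and $+b_{N+1}$ in the last cell. The positive integers $b_k$ are defined
below.

\emph{The remaining equations.} In a given cell, let $v^-$ be the wire value just before
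the pair, and let $v^+$ be the first wire value after $v''$. Then
\begin{equation}
\Delta_e=4e-v^--v',\qquad\Delta_f=4f+v^--v',\qquad6v'=e+f+v'',\label{pair}
\end{equation}
\begin{equation}
(4-\theta)v''=v'+v^+-b_k\quad(k\leqslant N),\qquad
(4-\theta)v''=v'+b_{N+1}\quad(k=N+1).\label{relay}
\end{equation}
Four times a wire value equals the sum of a left and a right contribution. A neighboring
wire coordinate contributes twice its value, a neighboring $v''$ contributes its value,
and a neighboring pair contributes $e-f$. At boundary 1 the left contribution is $t$.

Let $r_k$ be the boundary of $v''$ in cell $k$, and let $r_*$ be the boundary of the last
pair. Suppose that exactly one switch is on in each of the first $N$ cells. Put $S_0=1$.
Put $S_k=S_{k-1}$ if $f$ is on in cell $k$, and $S_k=-S_{k-1}$ if $e$ is on. For $r$ in
cell $k\leqslant N$, let $Y_r$ be $S_k$ times the value $e+f$, $v'$, $v''$ or the wire
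value, according to the position of $r$. Let $Y_0=t$, let $Y_1$ be the value at boundary
1, and let $Y_{r_*}=S_N(e-f)$ for the last pair. The equations of the free coordinates and
of the switches that are off become
\begin{equation}
\gamma_rY_r-\kappa_{r-1}Y_{r-1}-\kappa_rY_{r+1}=
\begin{cases}-S_kb_k,&r=r_k,\\ 0,&\mbox{otherwise},\end{cases}
\qquad1\leqslant r<r_*.\label{rec}
\end{equation}
Here $\kappa_r=2$ if $r$ and $r+1$ are both on a wire, and $\kappa_r=1$ otherwise. The
coefficient $\gamma_r$ is 6 at $v'$, $4-\theta$ at $v''$, and 4 elsewhere. The point of
the design (\ref{design}) is that these coefficients do not depend on $S$.

We have $\gamma_r\geqslant\kappa_{r-1}+\kappa_r$. Hence a solution of the homogeneous
recurrence that starts nonnegative and nondecreasing, in either direction, remains so.
The step from $r$ multiplies it by at most $\gamma_r$. Along a wire it is linear and at
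most doubles in the first step, so the whole wire multiplies it by at most $\ell$. Over
one period, started outside the interior of a wire, it thus grows by a factor of at most
$\Gamma:=4\cdot4\cdot6\cdot4\cdot\ell$.

Let $\phi$ be the homogeneous solution with $\phi_0=0$ and $\phi_1=1$. Then
$\phi_{r_*}\leqslant4\Gamma^N$. Multiplying (\ref{rec}) by $\phi_r$ and summing gives
\begin{equation}
Y_0-\sum_{k=1}^NS_kb_k\phi_{r_k}=\phi_{r_*}Y_{r_*-1}-\phi_{r_*-1}Y_{r_*}.\label{green}
\end{equation}

\emph{The numbers.} Let $E=33N\Gamma^N$, so that $E>8N\phi_{r_*}$. The chain of type
$\iota\in\{0,1\}$ uses
\[
A_k^\iota=E\{Z(20\Gamma)^{N-k+1}+\iota a_k\},\qquad
b_k=\lfloor A_k^\iota/\phi_{r_k}\rfloor\quad(k\leqslant N),\qquad b_{N+1}=50N.
\]
We have $b_k\geqslant165N\Gamma$ for $k\leqslant N$. For $k<N$ we also have
$A^\iota_{k+1}\leqslant A^\iota_k/(10\Gamma)$, and hence
$b_{k+1}\leqslant(b_k+1)/(10\Gamma)$. Thus
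\begin{equation}
b_{k+1}\leqslant b_k/(3\Gamma),\qquad k=1,\ldots,N.\label{decay}
\end{equation}
All $A_k^\iota$ and $b_k$ are at most $U_0:=2EZ(20\Gamma)^N$. The two versions of Lemma 2
differ only in the choice of $\ell$ and the sources.
\begin{itemize}
\item First version. Take $\ell=2$, so that $\pi_0=11$ and $\pi_1=2$. Put $U=U_0$,
$s_1=\mp11b_k/2$ and $s_2=0$.
\item Second version. Take an even $\ell=O((N+\log Z)^2)$ with $3^\ell\geqslant U_0$. This
is possible because $\log U_0=O(\log Z+N\log\ell)$. Put $U=\pi_0$. The greedy expansion
gives $b_k=\sum_j\pi_j\delta_j$ with digits $\delta_j\in\{0,\ldots,6\}$. Put
$s_j=\mp U\delta_j$.
\end{itemize}
The minus sign is used for $k\leqslant N$. In both versions $A_k^\iota\leqslant U$ and
$\|s\|_\infty\leqslant6U$.

\emph{Lemma A.1.} In the chain of type $\iota$, at least $N$ switches are on for every
$t$. If exactly $N$ are on, then $|t-\sum_kS_kA_k^\iota|<E/2$ for some
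$S\in\{-1,1\}^N$. If $t=\sum_kS_kA_k^\iota$ for some such $S$, then exactly $N$ are on.

\emph{Proof.} If both switches of a cell are off, (\ref{pair}) gives
\begin{equation}
e=(v'+v^-)/4,\qquad f=(v'-v^-)/4,\qquad v''=11v'/2.\label{off}
\end{equation}
In particular $v'\geqslant|v^-|$. Suppose that this happens in a cell $k\leqslant N$. Then
$v''\geqslant0$, and (\ref{relay}) gives $v^+\geqslant3v''+b_k$.

Let $B$ be the largest absolute value among the coordinates to the right of $r_k$,
branches excluded. Then $B\geqslant v^+>\max(v'',b_{k+1})$. Consider a rightmost
coordinate that attains $B$. Its value is nonzero, so its slack vanishes. If it is on a
wire, its neighbors have total weight at most 4, and those on the right are smaller than
$B$ in absolute value. This gives $4B<4B$. If it is a switch, a $v'$ or a $v''$, then
(\ref{pair})--(\ref{relay}) give $4B\leqslant2B$, $6B\leqslant3B$ or $(4-\theta)B<3B$,
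respectively. All four are impossible. So each of the first $N$ cells has a switch that
is on.

If exactly $N$ switches are on, then (\ref{rec}) holds, and (\ref{off}) holds in the last
cell. There (\ref{relay}) gives
\[
v'=\omega:=50N/(21-11\theta/2)\in(2N,3N).
\]
Hence $|Y_{r_*-1}|\leqslant\omega$ and $Y_{r_*}=Y_{r_*-1}/2$. Since
$|A_k^\iota-b_k\phi_{r_k}|\leqslant\phi_{r_*}$, identity (\ref{green}) yields
$|t-\sum_kS_kA_k^\iota|\leqslant4N\phi_{r_*}<E/2$.

Conversely, let $t=\sum_kS_kA_k^\iota$. Put
\[
Y_{r_*-1}=\frac{t-\sum_kS_kb_k\phi_{r_k}}{\phi_{r_*}-\phi_{r_*-1}/2},\qquad
Y_{r_*}=Y_{r_*-1}/2,
\]
and solve (\ref{rec}) from right to left. Then $Y_0=t$ by (\ref{green}), and
$|Y_{r_*-1}|\leqslant2N<\omega$. In the last cell use (\ref{off}) with $v'=\omega$, which
gives $e,f>0$. In the other cells recover the values from $Y$ and $S$, giving the value
zero to the switch that is meant to be on. All equations now hold, and only the
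inequalities at the first $N$ pairs remain.

The sequence $Y$ is a sum of backward solutions, one started by each source $S_lb_l$ and
one by the terminal values. The source in cell $k$ contributes $b_k$ to $v'$ in that
cell, and nothing to $v''$. Earlier sources contribute nothing. By the growth bound and
(\ref{decay}), the later sources and the terminal values contribute at most
\[
\sum_{l=k+1}^{N+1}b_l\Gamma^{l-k}\leqslant b_k/2
\]
in absolute value to each of $v'$ and $v''$. Thus $v'\geqslant b_k/2\geqslant|v''|$. The
switch that is meant to be off has the value $g=6v'-v''\geqslant5v'>0$. By (\ref{pair}),
the other switch has slack $4g-2v'>0$. This is therefore the solution of (\ref{red}), and
exactly $N$ switches are on. \hfill$\square$

Lemma A.1 has the following consequence.
\begin{quote}
($*$) The instance is solvable if and only if the chains of both types have exactly $N$
switches on at a common $t$. In that case one can take $|t|\leqslant NU$.
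\end{quote}
Indeed, if $\sum_kS_ka_k=0$, take $t=\sum_kS_kA_k^0=\sum_kS_kA_k^1$. Conversely, a common
$t$ gives sums $\sum_kS_kA_k^0$ and $\sum_kS_k'A_k^1$ that are multiples of $E$ and differ
by less than $E$. They are equal, so
$|\sum_k(S_k-S_k')(20\Gamma)^{N-k+1}|\leqslant1$. This forces $S=S'$, and then
$\sum_kS_ka_k=0$.

We also need a bound on the solution. By (\ref{red}), $v^TM_Lv=(s+te_*)^Tv$, and
$\|M_L^{-1}\|=O(L^2)$. Hence there is an integer $\zeta=O(L^3)$, with
$\zeta\geqslant\max(N,3)$, such that
\begin{equation}
\|v\|_\infty\leqslant\zeta U\qquad\mbox{whenever }|t|\leqslant NU.\label{size}
\end{equation}

\subsect{A.5. Proof of Lemma 2}

\noindent We use the following facts about (\ref{design}):
\begin{equation}
V\one=(2,6,4,2,2)^T,\quad\sum_l|V_{jl}|\leqslant2(V\one)_j,\quad
\|M\|_\infty\leqslant24,\quad\|V^{-1}\|_\infty=4.\label{facts}
\end{equation}
Put $\eta=\lambda_0/(2\zeta U)$, $\lambda_\pm=\lambda_0\{1\pm N/(8\zeta)\}$ and
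$I=[\lambda_-,\lambda_+]$. Then $I\subset[7\lambda_0/8,9\lambda_0/8]$.

\emph{Construction.} Some boundaries will be \emph{walls}, each with a sign $+$ or $-$.
Let $J=11TL$. The last boundaries are arranged in this order:
\begin{itemize}
\item $2T$ groups $(-,\mbox{chain},+)$, with $T$ chains of each type;
\item $2J$ groups $(-,+,\mbox{selector},+)$, where a selector is a single boundary;
\item one wall of sign $-$.
\end{itemize}
They occupy at most $100TL$ boundaries. The first $H\geqslant p-100TL\geqslant p/2$
boundaries remain, and boundary $r\leqslant H$ is a wall of sign $(-1)^{H-r}$. Every wall
is adjacent to a wall of the opposite sign. At a wall, set $u_r^0=\pm20\cdot\one$ if
$r\leqslant H$ and $u_r^0=\pm\one$ if $r>H$, according to its sign.

Away from the walls we prescribe $c$. At a selector,
$c_r=(-a,\frac18,-\frac18,\frac18,\frac18)^T$, with $a=12\lambda_-$ for $J$ selectors and
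$a=4\lambda_+$ for the other $J$. On a chain, let $h$ be the indicator vector of the free
coordinates. Put $c=30\lambda_0$ on the fixed coordinates, and
\[
c=4\lambda_0e_*-\lambda_0M_Lh-\eta s
\]
on the others. All entries on a chain are at most $30\lambda_0$ in absolute value.

Between walls, define $u^0$ by solving $(Mu^0)_r=c_r$. At the walls, define
$c_r=(Mu^0)_r$. Then $u^0_r=\psi_r\one+\tilde u_r$, where $\psi$ interpolates the wall
values linearly and $\tilde u$ vanishes at the walls. The inverse of the second
difference matrix of order $L$ has maximum row sum at most $(L+1)^2/8$. By (\ref{facts}),
$\|\tilde u_r\|_\infty$ is at most $15(L+1)^2\lambda_0\leqslant1/4$ on a chain, and at
most $1/4$ at a selector. In particular $\|u_r^0\|_\infty\leqslant2$ for $r>H$.

In the second version, the prescribed entries of $c$ are multiples of
$\lambda_0/(16\zeta)$. The inverse second difference matrix has denominator $L+1$ on a
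chain and 2 at a selector, and $4V^{-1}$ has integer entries. So we may take
$Q=128(L+1)\zeta/\lambda_0$.

\emph{Proof of (a).} For $\lambda\geqslant20$, the pair $d=0$, $u=u^0$ satisfies
(\ref{kkt}). Let $\lambda<20$. Minimize the dual criterion of Lemma 1 under the additional
constraints $u_r=(-1)^{H-r}\lambda\one$ for $r\leqslant H$. Put $g=u^0-u$ and $d=Mg$. Then
(\ref{kkt}) holds for $r>H$. For $r<H$, the vector $d_r$ is a positive multiple of
$(-1)^{H-r}V\one$. At $r=H$,
\[
d_{Hj}\geqslant(V\one)_j\{3(20-\lambda)-2\|g_{H+1}\|_\infty\}.
\]
If $\lambda<11$, then $\|g_{H+1}\|_\infty\leqslant13$, so the right side is positive. If
$\lambda\geqslant11$, consider the linear interpolation between $g_H=(20-\lambda)\one$ and
$g_{p+1}=0$. It is the unconstrained minimizer over the boundaries $r>H$, and it is
feasible because $2+(20-\lambda)\leqslant\lambda$. Thus
$\|g_{H+1}\|_\infty\leqslant20-\lambda$, and the right side is again positive.

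Hence (\ref{kkt}) holds everywhere, and all $5H$ coordinates with $r\leqslant H$ are
active. In (\ref{R}), these boundaries contribute at least a constant times $H\lambda^2$,
and every term is $O(\lambda^2)$. This proves (a).

\emph{Proof of (b).} Let $r$ be a wall of sign $+$; the other sign is symmetric. The
differences $\psi_r-\psi_{r-1}$ and $\psi_r-\psi_{r+1}$ are nonnegative, and one of them is
at least 2. Therefore
\[
c_{rj}\geqslant2(V\one)_j-\tfrac12\sum_l|V_{jl}|\geqslant2.
\]
By (\ref{facts}), a coordinate with $|c_{rj}|>24\lambda$ is active and has
$u_{rj}=\lambda\,\sgn(c_{rj})$. For $\lambda\leqslant1/200$ this covers all wall
coordinates and the last four coordinates of each selector. Let $D_0$ be their number.

The first coordinate of a selector then satisfies $d_{r1}=8\lambda-a-4u_{r1}$. It is
inactive exactly when $a/12\leqslant\lambda\leqslant a/4$. For the two values of $a$ these
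intervals are $[\lambda_-,3\lambda_-]$ and $[\lambda_+/3,\lambda_+]$, and their
intersection is $I$. Thus $\df(\lambda)\geqslant D_0+J$ if $\lambda\leqslant1/200$ and
$\lambda\notin I$.

Let $D$ be $D_0+2TN$ plus the number of fixed coordinates in all chains. The chains have
$10TL$ coordinates in total, so $D+T\leqslant D_0+J\leqslant5p$. Also
$D\geqslant5H\geqslant5p/2$. This proves (b) and the bounds on $D$.

\emph{Proof of (c).} Let $\lambda\in I$. Since $30\lambda_0>24\lambda$, all fixed chain
coordinates are active and have $u_{rj}=\lambda$. In particular every boundary has an
active coordinate. Given these values and those at the walls, the dual problem separates
into one strictly convex problem for each chain and each selector.

Put $t=4(\lambda-\lambda_0)/\eta$, which runs through $[-NU,NU]$ as $\lambda$ runs through
$I$. On a chain, let $v$ solve (\ref{red}), and set $u=\lambda\one-\lambda_0h-\eta v$. By
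(\ref{size}), $\|\eta v\|_\infty\leqslant\lambda_0/2$. Since $v\geqslant0$ at the switches,
it follows that $|u_{rj}|\leqslant\lambda$. The left wall has $u_r=-\lambda\one$ and the
right wall has $u_r=\lambda\one$. Hence, on the coordinates that are not fixed,
\[
c-Mu=c-4\lambda e_*+\lambda_0M_Lh+\eta M_Lv=\eta\Delta.
\]
So $u$ satisfies (\ref{kkt}) there, and it is the dual solution on the chain. It follows
that $\df(\lambda)$ equals $D-2TN$ plus the number of switches that are on in the $2T$
chains. Lemma A.1 and ($*$) now give (c). \hfill$\square$

\subsect{A.6. Proof of Theorem 2}

\noindent Apply Lemma 2 with $T=\lfloor p/(C_1L)\rfloor$ and $\lambda_0=1/(C_2L^2)$, where
$C_1$ and $C_2$ are large absolute integer constants. We take $p\geqslant C_1L$, and $p$
larger than a constant that depends on the fixed parameters of the theorem. For (i) we use
the second version of the lemma, with $p$ a sufficiently large fixed polynomial in $L$.
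For (ii) we use the first version, with $p=O(N)$.

\emph{The responses.} Let $\epsilon_0>0$ be a small constant, and choose an integer
$\rho\in[\epsilon_0\sqrt m/2,\epsilon_0\sqrt m]$. For (i), choose $\rho$ to be a multiple
of $Q$. This is possible because $Q=O(L^6)$. We arrange that the segment estimates are
\[
z_r=-(5\rho/m)\,V(u_r^0-u_{r-1}^0),\qquad r=1,\ldots,p+1.
\]
Then $c$ is $5\rho/m$ times the vector in Lemma 2. With equal weights, the path is the
path of that lemma up to constant factors in $\lambda$, $d$ and $R$. We keep the scale of
the lemma for $\lambda$. By Lemma 2(a), the fit with $d=0$ has
$R_\infty:=\RSS(20)-\RSS_0$ of exact order $p\rho^2/m$, that is, of exact order $p$.

Each segment consists of five classes of $m/5$ observations with a common predictor
vector. Its estimate is $z_r$ exactly when the vector of class sums is $(m/5)\Xi z_r$.
These sums are $O(\sqrt m)$, and for (i) they are integers. For (i), realize each sum by
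entries that all equal $1$ or all equal $-1$, and set the other responses to zero. For
(ii), start from $y^{(r)}=X_{(r)}z_r$ and regard all observations as unused.

Adding $+1$ and $-1$ to two unused observations of one class leaves $z_r$ unchanged, and
raises $\RSS_0$ by exactly 2. First fill segment 1 with such pairs. Then
$\hat\sigma^2\geqslant1/2$, and every statistic (\ref{test}) is $O(\epsilon_0^2)$. For
small $\epsilon_0$, LSMCPDA therefore finds no change. At this point
$\RSS_0=O(p\sqrt m+m)=o(n/\log n)$. Further pairs raise it, in steps of 2, to at least
$n/2$.

Up to an additive constant, $\BIC(\lambda)/\log n$ equals $\Phi(\lambda)+\df(\lambda)$,
where
\[
\Phi(\lambda)=\frac n{\log n}\log\frac{\RSS(\lambda)}{\RSS_0},\qquad
\Phi_\infty:=\Phi(20)=\frac n{\log n}\log\Big(1+\frac{R_\infty}{\RSS_0}\Big).
\]
Since $D+T/2\in[2p,5p]$ and $(\log n)/m\to0$, the equation $\Phi_\infty=D+T/2$ is solved
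by a value of $\RSS_0$ of exact order $n/\log n$. Near that value, the derivative of
$\Phi_\infty$ in $\RSS_0$ is at most $\Phi_\infty/\RSS_0=O((\log n)/m)$ in absolute value.
We can thus find, in polynomial time, a number of pairs for which
\begin{equation}
D+3T/8\leqslant\Phi_\infty\leqslant D+5T/8.\label{tune}
\end{equation}
Then $\Phi_\infty\leqslant5p$ and $R_\infty/\RSS_0\leqslant1$. The function $\log(1+x)$ is
concave, and lies between $x/2$ and $x$ on $[0,1]$. Together with Lemma 2(a), this gives
absolute constants $c_3,C_3>0$ such that
\begin{equation}
c_3\lambda^2\Phi_\infty\leqslant\Phi(\lambda)\leqslant C_3\lambda^2\Phi_\infty,
\qquad0\leqslant\lambda\leqslant20.\label{phi}
\end{equation}

\emph{Comparison along the path.} The fit with $d=0$ has $\Phi+\df=\Phi_\infty$. Every
other fit falls under one of three cases.
\begin{itemize}
\item If $1/200<\lambda<20$, put $c_4=c_3/200^2$, which is less than 1. By Lemma 2(a) and
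(\ref{phi}),
\[
\Phi(\lambda)+\df(\lambda)-\Phi_\infty\geqslant5(p-100TL)-5(1-c_4)p=5c_4p-500TL.
\]
This is at least $T$ when $C_1$ is large.
\item If $\lambda\leqslant1/200$ and $\lambda\notin I$, then
$\Phi(\lambda)+\df(\lambda)\geqslant D+T$ by Lemma 2(b).
\item If $\lambda\in I$, then
$0\leqslant\Phi(\lambda)\leqslant20C_3p\lambda_0^2\leqslant T/8$ when $C_2$ is large,
because $T\geqslant p/(2C_1L)$.
\end{itemize}
Suppose that the instance is not solvable. By Lemma 2(c) and (\ref{tune}), every fit with
$d\neq0$ then has $\Phi+\df\geqslant\Phi_\infty+3T/8$, and (B) holds. Suppose that it is
solvable. Then some $\lambda\in I$ has
\[
\Phi(\lambda)+\df(\lambda)\leqslant D+T/8\leqslant\Phi_\infty-T/4,
\]
whereas every $\lambda\notin I$ has $\Phi+\df\geqslant\Phi_\infty$. All minimizers lie in
$I$, and (A) holds.

In both cases the difference in BIC is at least $(T/4)\log n$. For (i) this exceeds
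$p^{1-\epsilon}$ when $p$ is a sufficiently large polynomial in $L$. The construction
takes time polynomial in $N+\log Z$, which proves (i). For (ii) we have $p=O(N)$, so an
algorithm with the stated running time would decide {\sc Partition} in time $2^{o(N)}$
times a polynomial. \hfill$\square$

\subsect{A.7. Proof of Proposition 1}

\noindent Put $A=M^{-1}$. The vector $c$ is Gaussian with covariance $\sigma^2M$. Hence
$\xi=A(c-\mathbb{E}c)/\sigma^2$ is minus the gradient of its log density, and
$\mathbb{E}\|\xi\|^2=\tr(A)/\sigma^2$.

Fix a coordinate $k$, with weight $w_k$, and a sign $s$. Solve the dual problem under the
additional constraint $u_k=s\lambda w_k$, and let $\chi(\lambda)=(Mu)_k$. This function is
continuous and piecewise linear, and it does not depend on $c_k$. By (\ref{kkt}),
$sd_k(\lambda)>0$ if and only if $s\{c_k-\chi(\lambda)\}>0$, and in that case
$d_k=c_k-\chi$. Every knot therefore solves $\chi(\lambda)=c_k$ for some $k$ and $s$.

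Condition on the other entries of $c$, and let $f$ be the conditional density of $c_k$.
By a change of variables on each linear piece of $\chi$, the expected number of solutions
is $\int f(\chi)|\chi'|\,d\lambda$. Since $f'=-\xi_kf$, the value $f(x)$ is at most the
conditional expectation of $|\xi_k|$ times the indicator of $s(c_k-x)>0$. Summing over $k$
and $s$ bounds the expected number of knots by
\[
\mathbb{E}\int_0^\infty\sum_k|\xi_k||d_k'|\,d\lambda\leqslant
\|M\|^{1/2}\,\mathbb{E}\Big\{\|\xi\|\int_0^\infty(d'^TAd')^{1/2}\,d\lambda\Big\}.
\]

On a piece with active set $\mathcal A$ we have
$d'_{\mathcal A}=-A_{\mathcal{AA}}^{-1}u_{\mathcal A}/\lambda$, so that
$d'^TAd'\leqslant\|M\|qp\bar w^2$. Also $d-\lambda d'$ is the least squares fit on
$\mathcal A$. Pythagoras' theorem gives
$\lambda^2d'^TAd'\leqslant R(\lambda)\leqslant R_\infty:=c^TAc$. Finally, $d=0$ once
$\lambda\geqslant\|Ac\|_\infty$, and $\|Ac\|_\infty\leqslant\{\tr(A)R_\infty\}^{1/2}$.
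Integrating the smaller of the two bounds, and using $K\geqslant qp$, we obtain
\[
\int_0^\infty(d'^TAd')^{1/2}\,d\lambda\leqslant R_\infty^{1/2}\{1+\log(\bar wK)\}.
\]
The first claim follows from the Cauchy--Schwarz inequality and
$\mathbb{E}R_\infty\leqslant qp\sigma^2+\|\mathbb{E}y\|^2$. Under the further conditions,
$\|M\|=O(1/m)$, $\tr(A)=O(np)$ and $\|\mathbb{E}y\|^2=O(n)$. Thus $K=O(p^2)$, which gives
the second claim. \hfill$\square$

\sect{References}

\begin{description}
\item Bai, J., and Perron, P. (2003). Computation and Analysis of Multiple Structural
Change Models, \emph{Journal of Applied Econometrics}, 18, 1--22.

\item Bento, J., Furmaniak, R., and Ray, S. (2018). On the Complexity of the Weighted
Fused Lasso, arXiv:1801.04987.

\item Disser, Y., and Skutella, M. (2019). The Simplex Algorithm Is NP-Mighty,
\emph{ACM Transactions on Algorithms}, 15, Article 5.

\item Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least Angle
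Regression, \emph{The Annals of Statistics}, 32, 407--499.

\item Friedman, J., Hastie, T., H\"ofling, H., and Tibshirani, R. (2007). Pathwise
Coordinate Optimization, \emph{The Annals of Applied Statistics}, 1, 302--332.

\item G\"artner, B., Jaggi, M., and Maria, C. (2012). An Exponential Lower Bound on the
Complexity of Regularization Paths, \emph{Journal of Computational Geometry}, 3, 168--195.

\item Jansen, K., Land, F., and Land, K. (2016). Bounding the Running Time of Algorithms
for Scheduling and Packing Problems, \emph{SIAM Journal on Discrete Mathematics}, 30,
343--366.

\item Karp, R.M. (1972). Reducibility among Combinatorial Problems, in \emph{Complexity of
Computer Computations}, Plenum Press, 85--103.

\item Li, Y., and Singer, Y. (2018). The Well Tempered Lasso, arXiv:1806.03190.

\item Mairal, J., and Yu, B. (2012). Complexity Analysis of the Lasso Regularization Path,
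arXiv:1205.0079.

\item Sharma, D. (2026). Computational Complexity of Data-Driven Configuration for Integer
Programming, Clustering, and Learning Algorithms, arXiv:2611.41887.

\item Shi, X., Wu, Y., and Jin, B. (2011). A Novel Approach for Fast Detection of Multiple
Change Points in Linear Models, arXiv:1101.4185.

\item Sugishita, N., and Carvalho, M. (2025). Complexity of Bilevel Linear and Bilevel
Pricing Problems with a Single Upper-Level Variable, arXiv:2510.21126.

\item Tibshirani, R.J., and Taylor, J. (2011). The Solution Path of the Generalized Lasso,
\emph{The Annals of Statistics}, 39, 1335--1371.

\item Zou, H., Hastie, T., and Tibshirani, R. (2007). On the ``Degrees of Freedom'' of the
Lasso, \emph{The Annals of Statistics}, 35, 2173--2192.
\end{description}

\end{document}
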